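# The price of adaptivity in optimal basket liquidation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an investor whose absolute risk aversion lies between two positive constants $\alpha_1$ and $\alpha_2$ would pay for the right to update a liquidation schedule. In the finite-horizon multi-asset Almgren model with Bachelier prices and convex trading costs, we show that this price is at most $\eta(\alpha_2-\alpha_1)^2s^2/(8\alpha_1)$, where $s^2$ is the revenue variance of the best deterministic schedule. One can always take $\eta=1$. Without drift, one can take $\eta=3/4$ in general, $\eta=1/4$ for linear impact, and $\eta=1/(2p)$ for a single asset with power-law costs of degree $p$. None of these constants can be lowered. The bound follows from a comparison with a one-dimensional control problem, which identifies the worst case over each class of markets for every such utility function.

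## 1 Introduction

A trader who has to sell a large basket can either fix a schedule in advance or revise it as prices move. Fixed schedules, as studied by Almgren and Chriss [2] and Almgren [1], are found by solving an ordinary differential equation. Optimal revision requires a stochastic control problem whose dimension grows with the number of assets. It is therefore useful to know beforehand how much revision can be worth.

Schied and Schöneborn [14] proved that it is worth nothing under constant absolute risk aversion (CARA); see also Schied, Schöneborn, and Tehranchi [16]. For other utility functions, optimal strategies generally do react to prices. They were characterized on an infinite horizon in [15] and by Schöneborn [17], and Lazgham [8] proved existence and uniqueness on a finite horizon. The gain over fixed schedules has been computed or simulated in particular single-asset models. Examples are Almgren and Lorenz [3] for mean-variance preferences, Min, Moallemi, and Maglaras [11] for conditional value-at-risk, and Brigo and Piat [6] and Bellani et al. [4] for running penalties and trading signals.

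These results leave open whether the theorem of [14] is stable. Could a large basket or an unusual impact function make updating valuable to an investor who is nearly CARA? We therefore fix the investor and ask how large the price of adaptivity can be *over all markets*. To our knowledge, this question has not been considered before.

Our main result answers it for utility functions whose risk aversion is bounded above and away from zero. Per unit of revenue variance, the price is at most quadratic in the oscillation of risk aversion. The constant depends neither on the number of assets, nor on the horizon, nor on the impact function, and we find its best value. Removing the drift lowers that value by exactly the factor $3/4$. The driftless worst case is approached by a single asset whose costs equal a linear function minus a multiple of $x^{2/3}$ over a long range of trading speeds. If risk aversion is Lipschitz continuous, the price for small risks is at most of the order of the *squared* variance, again with a sharp constant.

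The proof starts from a deterministic fact. The variance of the CARA-optimal schedule has elasticity at most $2$ in the risk aversion, and at most $3/2$ without drift. We turn this into a pathwise comparison of an arbitrary adapted strategy with a one-dimensional control problem. Its value is bounded, and asymptotically given, by a Rényi divergence. The closest precursor of the comparison is the reduction of baskets to one dimension in [17], which requires homogeneous costs and an infinite horizon. For $\eta=1$, our divergence bound uses the change of measure familiar from entropic duality [7]. The final Gaussian estimates use Herbst's argument [9] and Föllmer's drift, as presented in [10].

## 2 Statement of main results

We use the model of [14]. A basket $X_0\in\mathbb R^d$ must be sold by time $T>0$. A strategy is a progressively measurable selling rate $\xi$ such that the position $X_t=X_0-\int_0^t\xi_w\,dw$ is uniformly bounded and $X_T=0$. We write $\mathcal X$ for the class of strategies and $\mathcal X_{\det}$ for the deterministic ones. The revenues are

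$$\mathcal R_T(\xi)=R_0+\int_0^TX_t^\top\sigma\,dB_t+\int_0^T\big(b^\top X_t-f(\xi_t)\big)\,dt .$$

Here $B$ is a multidimensional Brownian motion, $b$ is the drift, $\Sigma=\sigma\sigma^\top$ is the covariance matrix, and $f$ is the cost of temporary impact. The constant $R_0\in\mathbb R$ collects initial cash, face value, and the cost of permanent impact. We call $(f,\sigma,b)$ a *market*.

**Assumption 2.1** *Throughout, $f$ is nonnegative, strictly convex, continuously differentiable, and of superlinear growth, with $f(0)=0$. Moreover, $b\perp\ker\Sigma$. The utility function $u\in C^2(\mathbb R)$ has $u'>0$, and its absolute risk aversion $A=-u''/u'$ satisfies*

$$0<\alpha_1:=\inf A\le\sup A=:\alpha_2<\infty .$$

By Lemma 3.1 below, a unique strategy maximizes expected utility in $\mathcal X_{\det}$. Its revenues are Gaussian, and we denote their mean by $r$ and their variance by $s^2$. With $Z$ standard normal, the *price of adaptivity* is

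$$\Delta:=\inf\Big\{c\ge0\ \Big|\ \mathbb E[u(\mathcal R_T(\xi)-c)]\le\mathbb E[u(r+sZ)]\text{ for all }\xi\in\mathcal X\Big\}.$$

This is the largest fee that the investor would pay for access to $\mathcal X$ instead of $\mathcal X_{\det}$.

For deterministic positions, put

$$F(X)=\int_0^T\big(f(\xi_t)-b^\top X_t\big)dt,\qquad\langle X,X'\rangle=\int_0^TX_t^\top\Sigma X_t'\,dt,\qquad \|X\|^2=\langle X,X\rangle.$$

The deterministic problem of a CARA investor with risk aversion $a>0$ is

$$S(a)=S(a;T,X_0):=\min_{\mathcal X_{\det}}\Big(F(X)+\frac a2\|X\|^2\Big).$$

Let $X^a$ be its minimizer and $I(a)=\|X^a\|^2$ the resulting variance. For $0<\eta\le1$, we say that a market satisfies $(E_\eta)$ if

$$a\longmapsto a^{2\eta}I(a)\quad\text{is nondecreasing for all }T\text{ and }X_0 .$$

**Proposition 2.2** *Condition $(E_\eta)$ holds*

1. *with $\eta=1$ in every market;*
2. *with $\eta=3/4$ if $b=0$;*
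3. *with $\eta=1/(2p)$ if $b=0$, $d=1$, and $f(x)=\lambda|x|^p$, where $\lambda>0$ and $p>1$;*
4. *with $\eta=1/4$ if $b=0$ and $f(x)=x^\top\Lambda x$, where $\Lambda$ is symmetric and positive definite.*

We refer to these as the *four classes* of markets, each with its own value of $\eta$.

**Theorem 2.3** *In a market satisfying $(E_\eta)$,*

$$\Delta\le\frac\eta8\cdot\frac{(\alpha_2-\alpha_1)^2}{\alpha_1}\,s^2. \tag{1}$$

*If, in addition, $A$ is Lipschitz continuous with constant $K$ and $Ks^2<1$, then*

$$\Delta\le\frac\eta4\cdot\frac{K^2s^4}{\alpha_1(1-Ks^2)^4}. \tag{2}$$

*In each of the four classes, neither $\eta/8$ nor $\eta/4$ can be replaced by a smaller number, even if $d=1$ and $u$ is a sum of two CARA utility functions.*

For $\alpha_1=\alpha_2$, inequality (1) recovers the optimality of deterministic strategies proved in [14]. The examples showing that the constants are optimal have $\alpha_2/\alpha_1$ close to one, and we do not claim that (1) is attained for every value of this ratio.

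To describe the worst case for a *given* utility function, let

$$\alpha=\alpha(r,s):=-\frac{\mathbb E[u''(r+sZ)]}{\mathbb E[u'(r+sZ)]}\in[\alpha_1,\alpha_2] \tag{3}$$

and

$$g(y):=\alpha\int_1^yz^{1-1/\eta}\,dz,\qquad J:=\big[(\alpha/\alpha_2)^\eta,(\alpha/\alpha_1)^\eta\big].$$

A *control* is a $J$-valued progressively measurable process $y$ on any filtered probability space that carries a one-dimensional Brownian motion $W$. Its payoff is

$$R^y:=r+\int_0^{s^2}y_n\,dW_n+\int_0^{s^2}g(y_n)\,dn .$$

One can think of $y$ as the exposure to risk relative to the deterministic schedule, and of the concave function $g$ as the reward for that exposure. The constant control $1$ yields $R^1\sim N(r,s^2)$. We define

$$\Delta_\eta(u,r,s):=\inf\big\{c\ge0\ \big|\ \mathbb E[u(R^y-c)]\le\mathbb E[u(r+sZ)]\text{ for all controls }y\big\}.$$

**Theorem 2.4** *(a) In a market satisfying $(E_\eta)$, we have $\Delta\le\Delta_\eta(u,r,s)$.*

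*(b) Fix one of the four classes, a utility function $u$, and numbers $r\in\mathbb R$ and $s>0$. There is a sequence of single-asset liquidation problems in this class whose quantities $r_k,s_k,\Delta^{(k)}$ satisfy*

$$(r_k,s_k)\to(r,s)\qquad\text{and}\qquad\liminf_k\Delta^{(k)}\ge\Delta_\eta(u,r,s).$$

Thus no bound that holds throughout the class and is continuous in $(r,s)$ can improve on $\Delta_\eta$.

To evaluate $\Delta_\eta$, consider the profile

$$\psi(z):=\log u'(r-\alpha s^2+sz)+\alpha sz, \tag{4}$$

which is constant for CARA utility. Put $L_\theta(\psi)=\theta^{-1}\log\mathbb E[e^{\theta\psi(Z)}]$ for $\theta>0$ and $L_0(\psi)=\mathbb E[\psi(Z)]$. Then

$$D_\eta(\psi):=L_1(\psi)-L_{1-\eta}(\psi)$$

is the Rényi divergence of order $\eta$ of the standard normal law from its tilt by $e^\psi$.

**Theorem 2.5** *Let $0<\eta\le1$.*

*(a) With $\psi$ as in (4), we have $\Delta_\eta(u,r,s)\le D_\eta(\psi)/\alpha_1$.*

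*(b) Let $\psi\in C^2(\mathbb R)$ have bounded first and second derivatives and satisfy $\mathbb E[Ze^{\psi(Z)}]=0$. For large $s$, define $u_s$ by $u_s'(x)=e^{-x+\psi(x/s)}$. Then $\psi$ is the profile of $(u_s,s^2,s)$, and as $s\uparrow\infty$,*

$$\alpha_1\to1\qquad\text{and}\qquad\Delta_\eta(u_s,s^2,s)\to D_\eta(\psi).$$

**Example 2.6 (Linear temporary impact)** For a driftless basket with linear impact we have $\eta=1/4$ and $g(y)=\frac\alpha2(1-y^{-2})$. The risk premium $r-u^{-1}(\mathbb E[u(r+sZ)])$ of the best deterministic schedule is at least $\alpha_1s^2/2$. By (1), the price of adaptivity is at most the fraction

$$\frac1{16}\Big(\frac{\alpha_2}{\alpha_1}-1\Big)^2$$

of this premium. The fraction is $0.25\%$ if risk aversion varies by a factor of $1.2$, and $6.25\%$ if it varies by a factor of $2$.

## 3 Proofs

From [14, Lemmas 3.1 and 3.2 and Theorem 2.3] we use only the following deterministic facts. The minimizer $X^a$ exists, is unique, and is continuously differentiable. The function $S(a;T,x)$ is continuous in $T>0$ and $x$. With $f^*$ denoting the convex conjugate of $f$, which is of class $C^1$, the marginal cost $\pi_t=\nabla f(\xi^a_t)$ satisfies

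$$\xi_t^a=\nabla f^*(\pi_t),\qquad\dot\pi_t=b-a\Sigma X_t^a. \tag{5}$$

As a minimum of nondecreasing affine functions, $S$ is nondecreasing and concave in $a$, with supergradient $I(a)/2$. In particular, it is jointly continuous in $(a,T,x)$. Minimality of $X^a$ and convexity of $F$ give

$$F(X)\ge F(X^a)-a\langle X^a,X-X^a\rangle \tag{6}$$

for all deterministic $X$.

Integrating the bounds on $A$ gives, for all real $x$ and $\delta$,

$$\frac{1-e^{-\alpha_2\delta}}{\alpha_2}\le\frac{u(x+\delta)-u(x)}{u'(x)}\le\frac{1-e^{-\alpha_1\delta}}{\alpha_1}. \tag{7}$$

We may therefore normalize $u(\infty)=0$. Then $u'\le\alpha_2|u|$, so that

$$u(x+\delta)\le e^{-\alpha_2\delta}u(x)\qquad\text{for }\delta\ge0. \tag{8}$$

The functions $u,u',u''$ grow at most exponentially. The gains processes of strategies and controls have bounded quadratic variation, and hence all exponential moments. This justifies the uses of optional stopping and uniform integrability below.

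**Proof of Proposition 2.2:** It suffices to show that, for all $a,c>0$,

$$S(c)\ge S(a)+\frac{a^{2\eta}I(a)}2\int_a^cw^{-2\eta}\,dw. \tag{9}$$

Indeed, adding (9) to the same inequality with $a$ and $c$ interchanged yields $(E_\eta)$.

*Class 1.* By (6) and completion of the square,

$$F(X)+\frac c2\|X\|^2\ge F(X^a)+aI(a)-\frac{a^2I(a)}{2c}=S(a)+\frac{aI(a)}2\Big(1-\frac ac\Big).$$

This is (9) for $\eta=1$.

*Class 2.* Extend $X^a$ by $0$ and $\pi$ by $\pi_T$ beyond $T$, and put $q_t=(X^a_t)^\top\Sigma X_t^a$. Since $b=0$, the equation $\dot\pi=-a\Sigma X^a$ remains true. By (5),

$$f^*(\pi_t)=E+\frac a2q_t\quad\text{for all }t\ge0,\qquad\text{where }E:=f^*(\pi_T)\ge0. \tag{10}$$

We test an arbitrary deterministic strategy against the marginal cost run at speed $h>0$. Fenchel's inequality and integration by parts give

$$\begin{aligned}F(X)&\ge\int_0^T\big(\pi_{ht}^\top\xi_t-f^*(\pi_{ht})\big)dt\\&=\pi_0^\top X_0-TE-\int_0^T\Big(ah\,(X^a_{ht})^\top\Sigma X_t+\frac a2q_{ht}\Big)dt.\end{aligned}$$

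Equality holds for $h=1$ and $X=X^a$, so $S(a)=\pi_0^\top X_0-TE-aI(a)$. In general, completing the square and using $\int_0^Tq_{ht}\,dt\le I(a)/h$ yields

$$F(X)+\frac c2\|X\|^2\ge S(a)+aI(a)-\frac{I(a)}2\Big(\frac{a^2h}c+\frac ah\Big).$$

Taking $h=\sqrt{c/a}$ gives $S(c)\ge S(a)+aI(a)(1-\sqrt{a/c})$. This is (9) for $\eta=3/4$.

*Class 3.* We may assume $X_0>0$ and $\Sigma>0$. Replacing a position by the positive part of its running minimum increases neither $F$ nor $\|\cdot\|$. Hence $\xi^a\ge0$ and $\pi\ge0$.

The inverse of $f^*$ on $[0,\infty)$ has the form $\varphi(z)=Cz^{1-1/p}$. Let $E$ be as in (10). For any deterministic strategy, Fenchel's inequality gives

$$f(\xi_t)+\frac c2\Sigma X_t^2\ge\varphi\Big(E+\frac c2\Sigma X_t^2\Big)\xi_t-E,$$

with equality if $c=a$ and $X=X^a$. Therefore

$$S(c)\ge\Psi(c):=\int_0^{X_0}\varphi\Big(E+\frac c2\Sigma x^2\Big)dx-TE,\qquad S(a)=\Psi(a).$$

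Since also $S(c)\le S(a)+(c-a)I(a)/2$, we have $\Psi'(a)=I(a)/2$. Moreover, $c^{1/p}\Psi'(c)$ is a positive multiple of $\int_0^{X_0}x^2(E/c+\Sigma x^2/2)^{-1/p}dx$, which is nondecreasing in $c$. Integrating $\Psi'$ from $a$ to $c$ gives (9) with $2\eta=1/p$.

*Class 4.* A linear change of coordinates diagonalizes $\Lambda$ and $\Sigma$ simultaneously. Then $I$ is a sum of $d$ functions from class 3 with $p=2$. $\square$

In every market, $I$ is nonincreasing and $a^2I(a)$ is nondecreasing. Hence $I$ is continuous, and $S$ is continuously differentiable in $a$ with $S'=I/2$.

**Lemma 3.1** *Expected utility has a unique maximizer in $\mathcal X_{\det}$. If $r$ and $s^2$ are the mean and variance of its revenues, then it equals $X^\alpha$ for $\alpha=\alpha(r,s)$. In particular,*

$$I(\alpha)=s^2,\qquad R_0-S(\alpha)=r-\frac\alpha2s^2. \tag{11}$$

**Proof:** The map $a\mapsto\alpha\big(R_0-F(X^a),\sqrt{I(a)}\big)$ is continuous from $[\alpha_1,\alpha_2]$ to itself, so it has a fixed point $\alpha$. Let $r$ and $s$ belong to $X^\alpha$.

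The function $(\mu,\varsigma)\mapsto\mathbb E[u(\mu+\varsigma Z)]$ is concave. By Gaussian integration by parts and (3), its gradient at $(r,s)$ is a positive multiple of $(1,-\alpha s)$. By (6) and the Cauchy–Schwarz inequality, the mean $\mu$ and standard deviation $\varsigma$ of any deterministic strategy satisfy $\mu-r\le\alpha s(\varsigma-s)$. Hence $X^\alpha$ is optimal. Uniqueness follows from the strict convexity of $f$. $\square$

Given $\alpha$ and $\eta$, we now put

$$\gamma(a):=(\alpha/a)^\eta,\qquad\zeta(a):=\frac12\int_\alpha^a\gamma(w)^2\,dw .$$

Then $J=\gamma([\alpha_1,\alpha_2])$. Since $g'(\gamma(a))=a\gamma(a)$, differentiation shows that

$$\frac a2\gamma(a)^2-\zeta(a)=\frac\alpha2+g(\gamma(a)). \tag{12}$$

We also have $dS/d\zeta=I(a)/\gamma(a)^2$. Thus $(E_\eta)$ says precisely that $S$ is a *convex function of $\zeta(a)$*, from every initial state.

For $\xi\in\mathcal X$ with $\int_0^Tf(\xi_t)\,dt<\infty$ a.s., let $M_t=\int_0^tX_w^\top\sigma\,dB_w$, let $V$ be the quadratic variation of $M$, and let

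$$\Phi_t(a):=\int_0^t\big(f(\xi_w)-b^\top X_w\big)dw+S(a;T-t,X_t).$$

The last term is read as $0$ at $t=T$, so that $\mathcal R_T(\xi)=R_0+M_T-\Phi_T(a)$. Concatenating a piece of the path of $X$ with an optimal deterministic continuation shows that

$$t\longmapsto\Phi_t(a)+\frac a2V_t\quad\text{is nondecreasing on }[0,T]. \tag{13}$$

The next lemma is the central step. It attaches to $\xi$ a one-dimensional control, running on its own clock, that bounds all the CARA continuation values at once.

**Lemma 3.2** *Assume $(E_\eta)$, and let $\xi$ be as above. For every $\delta>0$ there is a $J$-valued progressively measurable process $y$ such that*

$$n_t:=\int_0^ty_w^{-2}\,dV_w,\qquad\bar R_t:=r+M_t+\int_0^tg(y_w)\,dn_w$$

*satisfy, for all $t\in[0,T]$ and $a\in[\alpha_1,\alpha_2]$,*

$$R_0+M_t-\Phi_t(a)\le\bar R_t-(s^2-n_t)\Big(\frac\alpha2+\zeta(a)\Big)+\delta. \tag{14}$$

**Proof:** Choose $\varepsilon>0$ with $\varepsilon\zeta^2\le\delta$ on $[\alpha_1,\alpha_2]$. For $t<T$ and $n\in\mathbb R$, consider

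$$m(t,n):=\min_{\alpha_1\le a\le\alpha_2}\Big(\Phi_t(a)-(s^2-n)\zeta(a)+\varepsilon\zeta(a)^2\Big).$$

By $(E_\eta)$, the expression being minimized is $2\varepsilon$-strongly convex in $\zeta(a)$. Its minimizer $\hat a(t,n)$ is therefore unique, adapted, and jointly continuous, and $\zeta(\hat a(t,n))$ is Lipschitz in $n$ with constant $1/(2\varepsilon)$. Consequently, the right-hand side of

$$\dot n_t=\frac{X_t^\top\Sigma X_t}{\gamma(\hat a(t,n_t))^2},\qquad n_0=0,$$

is bounded and uniformly Lipschitz in $n$. Picard iteration gives an adapted solution on $[0,T)$, which extends continuously to $T$.

For $t<T$, put $a_t=\hat a(t,n_t)$, $y_t=\gamma(a_t)$, and $m_t=m(t,n_t)$, and put $y_T=\gamma(\alpha_2)$. At $a=\alpha$ we have $\zeta=0$ and $dS/d\zeta=s^2$. Hence $a_0=\alpha$ and $m_0=S(\alpha)$.

For $t'<t<T$, use $a_t$ as a competitor in the definition of $m_{t'}$. By (13),

$$m_t-m_{t'}\ge-\frac{a_t}2(V_t-V_{t'})+\zeta(a_t)(n_t-n_{t'}).$$

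Sum this over partitions of $[0,t]$ with vanishing mesh. Since $a_t$ is continuous and $dV=y^2dn$, identity (12) gives

$$m_t\ge S(\alpha)-\frac\alpha2n_t-\int_0^tg(y_w)\,dn_w .$$

By definition, $\Phi_t(a)\ge m_t+(s^2-n_t)\zeta(a)-\delta$. Together with (11), this proves (14) for $t<T$. The inequality extends to $t=T$ because (13) gives $\Phi_T(a)\ge\limsup_{t\uparrow T}\Phi_t(a)$. $\square$

We next show that actual markets can imitate the one-dimensional problem. Divide $[0,s^2]$ into $N$ equal intervals, and let $\omega_1,\dots,\omega_N$ be the corresponding increments of $W$. A *step control* is a control whose value $y_j$ on the $j$th interval is a Borel function of $\omega_1,\dots,\omega_{j-1}$.

**Lemma 3.3** *Fix one of the four classes, $u$, $r$, and $s>0$, and define $\alpha$ by (3). There is a sequence of single-asset problems in this class such that:*

*(i) $R_0^{(k)}-S_k(a)\to r-s^2(\alpha/2+\zeta(a))$ for all $a\in[\alpha_1/2,2\alpha_2]$;*

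*(ii) for every step control $y$ there are strategies $\xi^k$ whose revenues satisfy $\mathbb E[u(\mathcal R(\xi^k)-c)]\to\mathbb E[u(R^y-c)]$ for all $c$.*

**Proof:** In class 1, take

$$\sigma=1,\quad b=\alpha,\quad f(x)=x^2/k,\quad T=s^2,\quad X_0=1,\quad R_0=r-\alpha s^2 .$$

Let the position follow a given step control with $W=B$. Use linear transitions of duration $k^{-1/2}$ at the start of each interval and just before $T$. The trading costs are $O(k^{-1/2})$. Since $g(y)=\alpha(y-1)$, the revenues converge to $R^y$ in $L^2$ with bounded exponential moments, which gives (ii).

Dropping $f$ shows that $S_k(a)\ge-\alpha^2s^2/(2a)$. Following the constant position $\alpha/a$ in the same way attains this value in the limit. This is (i).

In the other classes, let $p=1/(2\eta)$, so that $p=2/3$ or $p>1$. Put

$$v_a(x)=(pax^2/2)^{1/p},\qquad v_-=v_{\alpha_1/2}(1),\qquad v_+=v_{2\alpha_2}(k).$$

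We choose an even function $f_k$ satisfying Assumption 2.1 such that

$$f_k(v)=\frac{v^p}{p(p-1)}+Cv\qquad\text{on }[v_-,v_+].$$

On this interval, $f_k''(v)=v^{p-2}$ and $vf_k'(v)-f_k(v)=v^p/p$.

For $p>1$, take $C=0$ and use the formula for all $v\ge0$. For $p=2/3$, choose $C$, independent of $k$, so that $f_k(v_-)>0$. Above $v_+$, add $(v-v_+)^2$ to the formula. On $[0,v_-]$, use $f_k(v_-)(v/v_-)^\rho$, where $\rho=v_-f_k'(v_-)/f_k(v_-)>1$. The result is strictly convex, superlinear, and of class $C^1$.

For $1\le x\le k$, let $\pi_a(x)=f_k'(v_a(x))$ and $\nu(dx)=x^2v_\alpha(x)^{-1}dx$. Direct computation gives

$$f_k^*(\pi_a(x))=\frac a2x^2,\qquad\partial_a\pi_a(x)=\frac{x^2}{2v_a(x)},\qquad\frac{x^2}{v_a(x)}\,dx=\gamma(a)^2\nu(dx). \tag{15}$$

Integrating in $a$ and using (12), we obtain

$$\begin{aligned}\pi_a(x)\,dx&=\pi_\alpha(x)\,dx+\zeta(a)\,\nu(dx),\\ \frac{f_k(v_a(x))}{v_a(x)}\,dx&=\pi_\alpha(x)\,dx-\Big(\frac\alpha2+g(\gamma(a))\Big)\nu(dx).\end{aligned} \tag{16}$$

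The density of $\nu$ is a fixed multiple of $x^{2-2/p}$. Hence $\varepsilon_k:=s^2/\nu([1,k])$ tends to zero, precisely because $p\ge2/3$. Our $k$th problem has cost function $\varepsilon_kf_k$ and

$$\sigma^2=\varepsilon_k,\quad b=0,\quad X_0=k,\quad T=k/v_-,\quad R_0=r-\frac\alpha2s^2+\varepsilon_k\int_1^k\pi_\alpha(x)\,dx .$$

By (15) and Fenchel's inequality, every deterministic strategy satisfies

$$f_k(\xi_t)+\frac a2X_t^2\ge\pi_a(X_t)\,\xi_t\,1_{[1,k]}(X_t).$$

Thus $S_k(a)\ge\varepsilon_k\int_1^k\pi_a(x)\,dx$. Selling at speed $v_a(X_t)$ down to $X_t=1$, and then at speed $v_-$, finishes by $T$ and attains this bound up to $O(\varepsilon_k)$. Now (16) gives (i).

For (ii), divide $[1,k]$ into $N$ intervals of equal $\nu$-measure and sell them in turn. In stage $j$, use the speed $v_{a_j}(X_t)$, where $\gamma(a_j)=y_j$. Define $\omega_j$ as the increment of $M$ during that stage, divided by $y_j$. This determines $y_{j+1}$ recursively. Sell the last share at speed $v_-$.

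Each stage begins at a stopping time, at which its schedule is fixed. By (15) and the strong Markov property, the $\omega_j$ are independent with law $N(0,s^2/N)$. By (16), the revenues equal

$$r+\sum_{j=1}^Ny_j\omega_j+\frac{s^2}N\sum_{j=1}^Ng(y_j)$$

plus an independent Gaussian variable with mean and variance $O(\varepsilon_k)$. This proves (ii). $\square$

The last lemma contains the two Gaussian estimates.

**Lemma 3.4** *Let $\psi\in C^1(\mathbb R)$ have a bounded derivative and satisfy $\mathbb E[Ze^{\psi(Z)}]=0$.*

*(a) If $\sup\psi'-\inf\psi'\le2\ell$, then $D_\eta(\psi)\le\eta\ell^2/2$.*

*(b) If $\psi'$ is Lipschitz with constant $\varepsilon<1$, then $D_\eta(\psi)\le\eta\varepsilon^2/(4(1-\varepsilon)^4)$.*

**Proof:** Put $\theta=1-\eta$.

(a) The Gaussian logarithmic Sobolev inequality [9, Chapter 5] states that $\operatorname{Ent}(e^{\phi(Z)})\le\frac12\mathbb E[\phi'(Z)^2e^{\phi(Z)}]$. If $|\phi'|\le\ell$, it follows that

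$$\frac d{dt}L_t(\phi)=\frac{\operatorname{Ent}(e^{t\phi(Z)})}{t^2\,\mathbb E[e^{t\phi(Z)}]}\le\frac{\ell^2}2,$$

and so $L_\theta(\phi)\ge L_1(\phi)-\eta\ell^2/2$.

Write $\psi(z)=\psi_0(z)+\beta z$ with $|\psi_0'|\le\ell$, and take $\phi(z)=\psi_0(z+\theta\beta)$. Shifting the Gaussian variable gives

$$L_\theta(\psi)=L_\theta(\phi)+\frac{\theta\beta^2}2,\qquad L_1(\phi)+\frac{\theta^2\beta^2}2=\log\mathbb E[e^{\psi(Z)-\eta\beta Z}]\ge L_1(\psi).$$

The last step is Jensen's inequality under the tilted law, which is centered. Since $\theta\ge\theta^2$, these relations prove (a).

(b) Let $H(t,x)=\log\mathbb E[e^{\psi(x+\sqrt{1-t}\,Z)}]$ and $\beta_t=H_x(t,W_t)$. Then $\beta$ is bounded, and $\beta_0=0$ by the centering assumption. Itô's formula gives

$$\psi(W_1)-L_1(\psi)=\int_0^1\beta_t\,dW_t-\frac12\int_0^1\beta_t^2\,dt,\qquad d\beta_t=H_{xx}\,(dW_t-\beta_t\,dt).$$

Let $\hat{\mathbb P}$ be the Girsanov measure under which $\hat W=W-\theta\int\beta\,dt$ is a Brownian motion. Then

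$$e^{-\theta D_\eta(\psi)}=\hat{\mathbb E}\Big[\exp\Big(-\frac{\theta\eta}2\int_0^1\beta_t^2\,dt\Big)\Big].$$

With $m(t)=\hat{\mathbb E}[\beta_t^2]$, Jensen's inequality yields $D_\eta(\psi)\le\frac\eta2\int_0^1m(t)\,dt$. For $\theta=0$, the same bound follows by taking expectations in the formula for $\psi(W_1)$.

Now $H_{xx}(t,x)$ is the mean of $\psi''$ plus the variance of $\psi'$ under the density proportional to $e^{-U}$, where $U(z)=(z-x)^2/(2-2t)-\psi(z)$. Here $U''\ge1-\varepsilon$. The Brascamp–Lieb inequality [5] bounds the variance of a function $h$ by the mean of $h'^2/U''$. Therefore

$$-\varepsilon\le H_{xx}\le\varepsilon+\frac{\varepsilon^2}{1-\varepsilon}=\frac\varepsilon{1-\varepsilon}.$$

Since $d\beta=H_{xx}(d\hat W-\eta\beta\,dt)$, we get $m'\le\varepsilon^2/(1-\varepsilon)^2+2\varepsilon m$. Gronwall's lemma gives $m(t)\le te^{2\varepsilon}\varepsilon^2/(1-\varepsilon)^2\le t\varepsilon^2/(1-\varepsilon)^4$, and (b) follows. $\square$

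**Proof of Theorem 2.4:** (a) Let $c>\Delta_\eta(u,r,s)$ and $\xi\in\mathcal X$. We may assume that $\int_0^Tf(\xi_t)\,dt<\infty$ a.s., since the expected utility is otherwise $-\infty$. Apply Lemma 3.2 with some $\delta>0$.

Enlarge the probability space by an independent Brownian motion $B'$, started at time $T$. For $t\ge T$, set $y_t=\gamma(\alpha_2)$ and $dM_t=y_t\,dB'_t$, and extend $V$, $n$, and $\bar R$ accordingly. The stopping time $\tau=\inf\{t\mid n_t=s^2\}$ is then bounded by $T+s^2$.

The martingale $\int y^{-1}dM$ has quadratic variation $n$. By the Dambis–Dubins–Schwarz theorem, it becomes a Brownian motion under the time change inverse to $n$. The time-change formulas [12, Section V.1] then show that $\bar R_\tau$ is the payoff of a control. Hence

$$\mathbb E[u(\bar R_\tau-c)]\le\mathbb E[u(r+sZ)]. \tag{17}$$

On $\{\tau\le T\}$, we use (13) and (14) with $a=\alpha_1$ and $t=\tau$ to get

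$$\mathcal R_T(\xi)\le\bar R_\tau+\delta+(M_T-M_\tau)+\frac{\alpha_1}2(V_T-V_\tau).$$

On $\{\tau>T\}$, we use (12) and (14) with $a=\alpha_2$ and $t=T$ to get

$$\bar R_\tau+\delta\ge\mathcal R_T(\xi)+(M_\tau-M_T)+\frac{\alpha_2}2(V_\tau-V_T).$$

By Itô's formula, $u(x+M_t+\frac a2V_t)$ has drift $\frac12u'\cdot(a-A)\,dV_t$. It is thus a supermartingale for $a=\alpha_1$ and a submartingale for $a=\alpha_2$. Conditioning on $\mathcal F_{\tau\wedge T}$ and applying this on the two events gives

$$\mathbb E[u(\mathcal R_T(\xi)-c)]\le\mathbb E[u(\bar R_\tau+\delta-c)]\le e^{-\alpha_2\delta}\,\mathbb E[u(r+sZ)],$$

where the second step uses (8) and (17). Letting $\delta\downarrow0$ shows that $\Delta\le c$.

(b) Take the problems from Lemma 3.3. If differentiable concave functions converge pointwise on an open interval to a differentiable limit, then the functions and their derivatives converge locally uniformly [13, Theorems 10.8 and 25.7]. By (i) and (12), the mean and variance of the revenues of $X^a$ therefore converge to

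$$r+s^2g(\gamma(a))\qquad\text{and}\qquad s^2\gamma(a)^2,$$

uniformly on $[\alpha_1,\alpha_2]$.

The function $y\mapsto\mathbb E[u(r+s^2g(y)+syZ)]$ is strictly concave, and by (3) its derivative vanishes at $y=1$. By Lemma 3.1, the best deterministic strategy in the $k$th problem is $X^{a_k}$ for some $a_k\in[\alpha_1,\alpha_2]$. It follows that $a_k\to\alpha$ and $(r_k,s_k)\to(r,s)$.

Now let $0\le c<\Delta_\eta(u,r,s)$. Some control $y$ satisfies

$$\mathbb E[u(R^y-c)]>\mathbb E[u(r+sZ)]. \tag{18}$$

We show that it can be taken to be a step control. On each of $N$ equal intervals, replace $y$ by its average over the preceding interval, and by $1$ on the first. These controls converge to $y$ in $L^2$, so (18) persists for large $N$.

Next, replace each value $y_j$ by $\bar y_j=\mathbb E[y_j\mid\omega_1,\dots,\omega_N]$. By independence of Brownian increments, $\bar y_j$ depends only on $\omega_1,\dots,\omega_{j-1}$. Concavity of $g$ gives $\mathbb E[R^y\mid\omega_1,\dots,\omega_N]\le R^{\bar y}$, so Jensen's inequality shows that $\bar y$ also satisfies (18).

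By (ii) and $(r_k,s_k)\to(r,s)$, we conclude that $\Delta^{(k)}\ge c$ for all large $k$. $\square$

**Proof of Theorem 2.5:** We may assume $s>0$. Put $\theta=1-\eta$, and define

$$\frac{d\mathbb Q}{d\mathbb P}=e^{-\alpha W_{s^2}-\alpha^2s^2/2},\qquad\frac{d\mathbb P^*}{d\mathbb P}=\frac{u'(R^1)}{\mathbb E[u'(R^1)]}.$$

Then $\tilde W_n=W_n+\alpha n$ is a $\mathbb Q$-Brownian motion, and (4) gives

$$\varrho:=\frac{d\mathbb P^*}{d\mathbb Q}=\exp\big(\psi(\tilde W_{s^2}/s)-L_1(\psi)\big).$$

For any control $y$,

$$Y:=R^y-R^1=\int_0^{s^2}(y_n-1)\,d\tilde W_n+\int_0^{s^2}\big(g(y_n)-\alpha(y_n-1)\big)dn. \tag{19}$$

(a) We have $g''(\gamma(a))=-a\theta/\eta$. Hence $g''\le-\kappa$ on $J$, where $\kappa=\alpha_1\theta/\eta$. Since $g(1)=0$ and $g'(1)=\alpha$,

$$Y\le\tilde Y:=\int_0^{s^2}(y_n-1)\,d\tilde W_n-\frac\kappa2\int_0^{s^2}(y_n-1)^2dn.$$

If $\eta<1$, then $\mathbb E_{\mathbb Q}[e^{\kappa\tilde Y}]=1$, and Hölder's inequality yields

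$$e^{-\theta D_\eta(\psi)}=\mathbb E_{\mathbb Q}[\varrho^\theta]=\mathbb E_{\mathbb Q}\big[(\varrho e^{-\alpha_1\tilde Y})^\theta(e^{\kappa\tilde Y})^\eta\big]\le\mathbb E^*[e^{-\alpha_1\tilde Y}]^\theta .$$

If $\eta=1$, then $\mathbb E_{\mathbb Q}[\tilde Y]=0$, and Jensen's inequality gives $\mathbb E^*[e^{-\alpha_1\tilde Y}]\ge\exp\mathbb E_{\mathbb Q}[\log\varrho]$. In both cases, $\mathbb E^*[e^{-\alpha_1Y}]\ge e^{-D_\eta(\psi)}$.

For $c=D_\eta(\psi)/\alpha_1$, the upper bound in (7) now gives

$$\frac{\mathbb E[u(R^y-c)]-\mathbb E[u(R^1)]}{\mathbb E[u'(R^1)]}\le\frac{1-e^{\alpha_1c}\,\mathbb E^*[e^{-\alpha_1Y}]}{\alpha_1}\le0 .$$

(b) The risk aversion of $u_s$ is $1-\psi'(x/s)/s$, so $\alpha_1$ and $\alpha_2$ tend to $1$. Shifting the Gaussian variable and integrating by parts, we find

$$\alpha(s^2,s)=1-\frac{\mathbb E[\psi'(Z)e^{\psi(Z)}]}{s\,\mathbb E[e^{\psi(Z)}]}=1.$$

Thus the profile (4) is $\psi$. By (a), it remains to prove the lower bound.

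The process $\hat W_t=\tilde W_{s^2t}/s$ is a $\mathbb Q$-Brownian motion on $[0,1]$. The function

$$G(t,x):=L_\theta\big(\psi(x+\sqrt{1-t}\;\cdot\,)\big)$$

solves $G_t+\frac12G_{xx}+\frac\theta2G_x^2=0$, and $G_x$ is an average of values of $\psi'$. Hence

$$y_{s^2t}:=\big(1-G_x(t,\hat W_t)/s\big)^{-\eta}$$

takes values in $J$ and defines a control. As $s\uparrow\infty$, we have uniformly

$$s(y-1)\to\eta G_x,\qquad s^2\big(g(y)-(y-1)\big)\to-\frac{\eta\theta}2G_x^2 .$$

Regard $Y$ in (19) as a functional of $\hat W$. It has bounded exponential moments and converges in $L^2$ of Wiener measure to

$$\eta\int_0^1G_x\,d\hat W-\frac{\eta\theta}2\int_0^1G_x^2\,dt=\eta\big(\psi(\hat W_1)-L_\theta(\psi)\big).$$

Therefore

$$\mathbb E^*[e^{-\alpha_2Y}]\longrightarrow\mathbb E\big[e^{\theta\psi(Z)}\big]\,e^{\eta L_\theta(\psi)-L_1(\psi)}=e^{-D_\eta(\psi)}.$$

For $c<D_\eta(\psi)$, the lower bound in (7) shows that $\mathbb E[u_s(R^y-c)]>\mathbb E[u_s(R^1)]$ for all large $s$. This proves (b). $\square$

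**Proof of Theorem 2.3:** The profile (4) satisfies

$$\psi'(z)=s\big(\alpha-A(r-\alpha s^2+sz)\big).$$

Definition (3) says that $\mathbb E^*[A(R^1)]=\alpha$. Hence $\mathbb E[Ze^{\psi(Z)}]=\mathbb E[\psi'(Z)e^{\psi(Z)}]=0$. Theorems 2.4(a) and 2.5(a) give $\Delta\le D_\eta(\psi)/\alpha_1$. Lemma 3.4, with $\ell=s(\alpha_2-\alpha_1)/2$ and $\varepsilon=Ks^2$, now yields (1) and (2).

To show that the constants are optimal, apply Theorem 2.5(b) to $\psi(z)=\log\cosh(\ell z)$. Then $u_s$ is a sum of two CARA utility functions, with

$$\alpha_1=1-\ell/s,\qquad\alpha_2=1+\ell/s,\qquad K=\ell^2/s^2 .$$

Choose first $s$ large, and then $k$ large in Theorem 2.4(b). This produces single-asset problems in the given class along which $\liminf\Delta\ge D_\eta(\psi)$, while the right-hand sides of (1) and (2) tend to

$$\frac{\eta\ell^2}2\qquad\text{and, for }\ell<1,\qquad\frac{\eta\ell^4}{4(1-\ell^2)^4}.$$

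We have $L_1(\psi)=\ell^2/2$ and $\psi(z)\le\ell|z|$. The latter gives $L_0(\psi)\le\ell$, and $L_\theta(\psi)\le\theta\ell^2/2+\theta^{-1}\log2$ for $\theta>0$. Thus $D_\eta(\psi)\ge\eta\ell^2/2-O(\ell)$ as $\ell\uparrow\infty$, and the constant in (1) is optimal.

Finally, $0\le\psi(z)\le\ell^2z^2/2$ and $\psi(z)=\ell^2z^2/2+O(\ell^4z^4)$. Expanding the logarithmic moment generating function as $\ell\downarrow0$ gives

$$D_\eta(\psi)=\frac\eta2\operatorname{var}(\psi(Z))+O(\ell^6)=\frac{\eta\ell^4}4+O(\ell^6).$$

Hence the constant in (2) is optimal as well. $\square$

## References

- [1] Almgren, R. *Optimal execution with nonlinear impact functions and trading-enhanced risk.* Applied Mathematical Finance 10, 1–18 (2003).
- [2] Almgren, R., Chriss, N. *Optimal execution of portfolio transactions.* J. Risk 3, 5–39 (2001).
- [3] Almgren, R., Lorenz, J. *Adaptive arrival price.* In: Algorithmic Trading III, Institutional Investor Journals (2007).
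- [4] Bellani, C., Brigo, D., Done, A., Neuman, E. *Optimal trading: the importance of being adaptive.* arXiv:1811.11265 (2018).
- [5] Brascamp, H. J., Lieb, E. H. *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.* J. Functional Analysis 22, 366–389 (1976).
- [6] Brigo, D., Piat, C. *Static vs adapted optimal execution strategies in two benchmark trading models.* arXiv:1609.05523 (2016).
- [7] Delbaen, F., Grandits, P., Rheinländer, T., Samperi, D., Schweizer, M., Stricker, C. *Exponential hedging and entropic penalties.* Mathematical Finance 12, 99–123 (2002).
- [8] Lazgham, M. *Regularity properties in a state-constrained expected utility maximization problem.* arXiv:1510.03079 (2015).
- [9] Ledoux, M. *The concentration of measure phenomenon.* Providence: American Mathematical Society (2001).
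- [10] Lehec, J. *Representation formula for the entropy and functional inequalities.* Ann. Inst. Henri Poincaré Probab. Stat. 49, 885–899 (2013).
- [11] Min, S., Moallemi, C. C., Maglaras, C. *Risk-sensitive optimal execution via a conditional value-at-risk objective.* arXiv:2201.11962 (2022).
- [12] Revuz, D., Yor, M. *Continuous martingales and Brownian motion.* Third edition. Berlin: Springer (1999).
- [13] Rockafellar, R. T. *Convex analysis.* Princeton: Princeton University Press (1970).
- [14] Schied, A., Schöneborn, T. *Optimal basket liquidation with finite time horizon for CARA investors.* Preprint, version of April 22, 2008.
- [15] Schied, A., Schöneborn, T. *Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets.* Finance and Stochastics 13, 181–204 (2009).
- [16] Schied, A., Schöneborn, T., Tehranchi, M. *Optimal basket liquidation for CARA investors is deterministic.* Applied Mathematical Finance 17, 471–489 (2010).
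- [17] Schöneborn, T. *Adaptive basket liquidation.* Finance and Stochastics 20, 455–493 (2016).
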